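# A short proof of the determinant formula for quadratic-exponential functionals of Gaussian quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic-exponential functional (QEF) of a quantum process with Weyl commutation relations on a bounded time interval, in a Gaussian state with continuous mean and covariance. Vladimirov, Petersen and James expressed this functional as a Fredholm determinant by means of a quantum Karhunen-Loeve expansion and classical randomisation. We give a short proof which needs neither. The moments of a finite sum of squares are obtained by applying a harmonic oscillator operator to the quasi-characteristic function, and their series is summed by a matrix Riccati equation. The proof allows the commutator kernel to have zero eigenvalues, and shows that the spectral radius condition in the formula is also necessary for a finite QEF. For stationary zero-mean processes with integrable covariance, we deduce the frequency-domain formula for the QEF growth rate when the risk sensitivity parameter is below a threshold, above which there is no finite rate. An example shows that the frequency-domain condition previously imposed on this parameter is insufficient in general.

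*AMS Subject Classification:* 81S05, 81P16, 81Q10, 81Q93, 47B35, 60G15.

## 1. Introduction

Risk-sensitive control of linear quantum systems assesses performance by an exponential moment of the integrated square of the system variables. This moment, the quadratic-exponential functional (QEF), bounds the tail probabilities of the quadratic cost [2] and its worst-case mean under state uncertainty [3]. Its evaluation is complicated by the noncommutativity of the variables.

For Gaussian states, the QEF was computed by Vladimirov, Petersen and James in Theorem 7.1 of Ref. 1, following their finite-dimensional work [4]. Their proof diagonalises the commutator kernel, which is assumed to have no zero eigenvalues, and expands the process over position-momentum pairs. An operator differential equation then represents the exponential for each pair as a classical average. Finally, two auxiliary random processes reduce the QEF to the classical formula for Gaussian quadratic forms. The resulting determinant leads to a frequency-domain growth rate [1, 5], which is used in state-space computation and controller synthesis [6, 7].

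Related formulas for finitely many modes are known in physics. Senese, Robertson and Essler [8] obtain the characteristic function of a quadratic observable by coherent state methods, and Cardin and Quesada [9] obtain the photon number generating function by a phase-space integral. These derivations start from canonical modes, so that their application to a process would again require a normal form for the commutator kernel, followed by an infinite-dimensional limit.

Our aim is to prove the determinant formula directly from the two relations which define a Gaussian quantum process. Differentiating the Weyl relations expresses the moments of a sum of squares through the quasi-characteristic function (QCF). Substituting a Gaussian function into the resulting differential equation sums these moments. The argument works in any real orthonormal basis, and uses no normal modes, auxiliary random variables or Gaussian integrals. It also removes the restriction on zero eigenvalues and gives the exact range of finiteness of the QEF.

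The individual devices have precedents. The differential equation is a Fourier-side relative of the phase-space Bloch equation [10]. Gaussian substitutions leading to Riccati equations are standard for quadratic Hamiltonians [11] and for imaginary-time evolution of Gaussian states [12]. Our Riccati equation itself appears in Section 9 of Ref. 1, in the frequency domain, as a consequence of the determinant formula. Here it is the means of proof. The state-independent randomised representation of Ref. 1 is not needed and is not reproved.

Section 2 fixes the setting. Section 3 gives the moment identity, Section 4 sums the moments in the Gaussian case, and Section 5 completes the proof of the determinant formula. Section 6 applies it to stationary processes and corrects the range of validity of the growth rate in Theorem 8.1 of Ref. 1. Section 7 concludes.

## 2. Gaussian Quantum Processes and the QEF

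Fix $T>0$. Let $X$ be a vector of $n$ time-varying self-adjoint operators on a separable Hilbert space $\mathfrak H$, with the canonical commutation relations (CCRs)
$$[X(s),X(t)^{\mathrm T}]=2i\Lambda(s,t),$$
where $\Lambda(s,t)=-\Lambda(t,s)^{\mathrm T}$ is real and continuous. The integral operator $\mathcal L$ on $L^2([0,T],\mathbb C^n)$ with kernel $\Lambda$ is skew self-adjoint and Hilbert-Schmidt. Inner products are linear in the second argument.

For real $u\in L^2$, write $X_u$ for the self-adjoint variable $\int_0^Tu(t)^{\mathrm T}X(t)\,dt$. The CCRs are understood in Weyl form, as they are used in Appendix A of Ref. 1:
$$W(tu)=e^{itX_u},\qquad W(u)W(v)=e^{-i\langle u,\mathcal Lv\rangle}W(u+v).\tag{2.1}$$
Let $\mathbf E$ be the expectation over a density operator $\rho$. The process is Gaussian if its QCF is
$$\mathbf EW(u)=e^{i\langle\mu,u\rangle-\frac12\langle u,\mathcal Pu\rangle}.\tag{2.2}$$
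Here, the mean $\mu$ is continuous, and $\mathcal P\succcurlyeq0$ is the integral operator whose kernel is the real covariance $P(s,t)$, also continuous. By Mercer's theorem, $\mathcal P$ is of trace class, with $\operatorname{Tr}\mathcal P=\int_0^T\operatorname{Tr}P(t,t)\,dt$.

Take any real orthonormal basis $(e_k)$ of $L^2$ and put $Y_k:=X_{e_k}$. In accordance with Parseval's identity, the quadratic cost is
$$Q:=\int_0^TX(t)^{\mathrm T}X(t)\,dt=\sum_{k\geqslant1}Y_k^2 .$$
Precisely, $Q$ is the self-adjoint operator of the form $\sum_k\|Y_k\psi\|^2$, defined on all $\psi$ for which the sum is finite. Density of this domain is part of the assumption, made in Ref. 1, that $Q$ is self-adjoint. For the basis used there, this is the series (5.9) of that paper. The QEF is
$$\Xi(\theta):=\mathbf Ee^{\theta Q/2}\in(0,+\infty],\qquad\theta\in\mathbb R,$$
where the expectation is the integral over the probability distribution of $Q$.

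We write $\operatorname{sinc}z:=\frac{\sin z}z$ and $\operatorname{tanc}z:=\frac{\tan z}z$, extend such quotients by continuity at zero, and denote the spectral radius by $\mathbf r(\cdot)$. For traces and Fredholm determinants, see Ref. 13.

## 3. Moments in Terms of the Quasi-Characteristic Function

Fix $N$, and let $Q_N$ be the self-adjoint operator of the form $\sum_{k\leqslant N}\|Y_k\psi\|^2$. Identify the real span of $e_1,\dots,e_N$ with $\mathbb R^N$. Let $\nu$, $C$, $L$ be the compressions of $\mu$, $\mathcal P$, $\mathcal L$ to this span, so that $C=C^{\mathrm T}$ and $L=-L^{\mathrm T}$. For $u\in\mathbb R^N$, put $\chi(u):=\mathbf EW(u)$ and
$$\mathcal H:=-\Delta+|Lu|^2,$$
where $\Delta$ is the Laplacian in $u$.

**Lemma 3.1.** *Suppose (2.1) holds and $\chi$ is infinitely differentiable. Then*
$$\mathbf EQ_N^r=(\mathcal H^r\chi)(0),\qquad r=0,1,2,\dots\tag{3.1}$$

**Proof.** Let all operators act by left multiplication on the Hilbert-Schmidt class, so that the state is given by the unit vector $\Omega:=\sqrt\rho$. Put $w(u):=W(u)\Omega$. By (2.1), the Gram kernel
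$$\langle w(v),w(u)\rangle=e^{iv^{\mathrm T}Lu}\chi(u-v)$$
is smooth, and hence $w$ is smooth in norm. Indeed, the inner product of two difference quotients of $w$ in the same direction tends to a mixed derivative of this kernel as both steps go to zero. The quotients are therefore Cauchy. Their limit again has a smooth Gram kernel, so the argument can be iterated.

Also by (2.1),
$$e^{itY_k}w(u)=e^{-it(Lu)_k}w(u+te_k).$$
Apply to both sides any scalar differential operator $B$ in $u$ with smooth coefficients, and differentiate at $t=0$. By Stone's theorem, $Bw(u)$ is in the domain of $Y_k$, and
$$Y_kBw=BA_kw,\qquad A_k:=-i\partial_{u_k}-(Lu)_k .$$
Since $Q_N$ extends the operator sum $\sum_{k\leqslant N}Y_k^2$, iteration gives $Q_N^rw=(\sum_kA_k^2)^rw$. The diagonal of $L$ is zero, so
$$\sum_{k\leqslant N}A_k^2=\mathcal H+2i\mathcal R,\qquad\mathcal R:=(Lu)^{\mathrm T}\partial_u .$$
Taking the inner product with $\Omega$ at $u=0$ yields $\mathbf EQ_N^r=((\mathcal H+2i\mathcal R)^r\chi)(0)$.

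The vector field $\mathcal R$ generates the rotations $u\mapsto e^{tL}u$, which preserve $\Delta$ and $|Lu|^2$. It therefore commutes with $\mathcal H$. Since $\mathcal R$ vanishes at the origin, only the term $\mathcal H^r$ of the binomial expansion contributes there. ∎

## 4. Summation of the Moments Using a Riccati Equation

Define
$$S_\theta:=\theta\operatorname{sinc}(\theta\mathcal L),\qquad D_\theta:=\cos(\theta\mathcal L)-\mathcal PS_\theta,$$
$$f(\theta):=-\tfrac12\ln\det D_\theta+\tfrac12\langle\mu,S_\theta D_\theta^{-1}\mu\rangle .\tag{4.1}$$
For $r\geqslant1$, the coefficient of $\theta^r$ in $D_\theta$ is $\pm\frac1{r!}\mathcal L^r$ if $r$ is even, and $\pm\frac1{r!}\mathcal P\mathcal L^{r-1}$ if $r$ is odd. Since $\mathcal P$ and $\mathcal L^2$ are of trace class, $D_\theta-I$ is an entire function with values in the trace class.

Choose $a>0$ with $\|\mathcal P\|,\|\mathcal L\|\leqslant a$. Then
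$$\|D_\theta-I\|\leqslant e^{a|\theta|}-1<1\qquad\text{for }|\theta|<\epsilon:=a^{-1}\ln2 .\tag{4.2}$$
Thus $f$ is holomorphic in this disc, with $\ln\det D_\theta=\operatorname{Tr}\ln D_\theta$ given by the logarithmic series. The same holds, with the same $\epsilon$, for the function $f_N$ obtained by replacing $(\mu,\mathcal P,\mathcal L)$ with $(\nu,C,L)$.

**Lemma 4.1.** *Under (2.1) and (2.2), $\mathbf Ee^{\theta Q_N/2}=e^{f_N(\theta)}$ for $|\theta|<\epsilon$.*

**Proof.** In this proof, $S$ and $D$ are the matrices built from $C$ and $L$, and primes denote $\partial_\theta$. We have
$$S''=-L^2S,\qquad D''=-DL^2,$$
with $S_0=0$, $S_0'=D_0=I$ and $D_0'=-C$. Put $U:=-D^{-1}D'$ and $m:=D^{-1}\nu$. Then $U_0=C$, $m_0=\nu$, and
$$U'=U^2+L^2,\qquad m'=Um .\tag{4.3}$$
The matrix $U$ is symmetric, because $U^{\mathrm T}$ solves the same initial value problem.

The Wronskian $DS'-D'S$ has zero derivative and so equals $I$. Hence $D^{-1}=S'+US$. Since $S$ is also symmetric,
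$$(\nu^{\mathrm T}Sm)'=\nu^{\mathrm T}(S'+SU)m=(D^{-1}\nu)^{\mathrm T}m=m^{\mathrm T}m .$$
Together with $(\ln\det D)'=-\operatorname{Tr}U$, this gives
$$2f_N'=\operatorname{Tr}U+m^{\mathrm T}m .\tag{4.4}$$

Now consider
$$g(\theta,u):=\exp\big(f_N+im^{\mathrm T}u-\tfrac12u^{\mathrm T}Uu\big),$$
which equals $\chi(u)$ at $\theta=0$ by (2.2). Direct differentiation, followed by (4.3) and (4.4), shows that
$$\mathcal Hg=\big(\operatorname{Tr}U+m^{\mathrm T}m+2i(Um)^{\mathrm T}u-u^{\mathrm T}(U^2+L^2)u\big)g=2\partial_\theta g .$$
Therefore $\partial_\theta^rg=(\mathcal H/2)^rg$. At $\theta=0$, $u=0$, Lemma 3.1 identifies the $r$th derivative of $e^{f_N}$ with $\mathbf E(Q_N/2)^r$. The Taylor series of $e^{f_N}$ converges absolutely for $|\theta|<\epsilon$ and $Q_N\succcurlyeq0$, so Fubini's theorem identifies its sum with $\mathbf Ee^{\theta Q_N/2}$. ∎

## 5. Determinant Formula on a Bounded Time Interval

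For $\theta\geqslant0$, put
$$\mathcal K_\theta:=\operatorname{tanc}(\theta\mathcal L),\qquad\kappa(\theta):=\theta\,\mathbf r(\mathcal P\mathcal K_\theta)=\big\|\sqrt{\mathcal P}\,\theta\mathcal K_\theta\sqrt{\mathcal P}\big\| .$$
With $|\mathcal L|:=\sqrt{-\mathcal L^2}$, we have
$$\cos(\theta\mathcal L)=\cosh(\theta|\mathcal L|),\qquad\theta\mathcal K_\theta=\frac{\tanh(\theta|\mathcal L|)}{|\mathcal L|}.$$
Thus $0\prec\mathcal K_\theta\preccurlyeq I$, and $\kappa$ is continuous and nondecreasing with $\kappa(0)=0$. The inequality $\kappa(\theta)<1$ therefore describes an interval $[0,\theta_T)$, where $0<\theta_T\leqslant+\infty$.

We will use the monotone convergence theorem for forms [14]: if closed nonnegative forms increase to a densely defined form, then the limit is closed and the associated operators converge in the strong resolvent sense.

**Theorem 5.1.** *Suppose $X$ is a Gaussian quantum process as described in Section 2, and let $\theta>0$. If*
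$$\theta\,\mathbf r(\mathcal P\mathcal K_\theta)<1,\tag{5.1}$$
*then*
$$\ln\Xi(\theta)=-\tfrac12\operatorname{Tr}\big(\ln\cos(\theta\mathcal L)+\ln(I-\theta\mathcal P\mathcal K_\theta)\big)+\tfrac\theta2\big\langle\mu,\mathcal K_\theta(I-\theta\mathcal P\mathcal K_\theta)^{-1}\mu\big\rangle .\tag{5.2}$$
*If (5.1) fails, then $\Xi(\theta)=+\infty$.*

**Proof.** First let $-\epsilon<\theta<0$ and $N\to\infty$. The forms of $Q_N$ increase to that of $Q$, so the contractions $e^{\theta Q_N/2}$ converge strongly to $e^{\theta Q/2}$. Regarded as elements of the original spaces, $\nu\to\mu$ in $L^2$, $C\to\mathcal P$ in trace norm, and $L\to\mathcal L$ in Hilbert-Schmidt norm. Hence the truncations of $D_\theta-I$ converge in trace norm, and the uniform bound (4.2) gives $f_N(\theta)\to f(\theta)$. By Lemma 4.1,
$$\Xi=e^f\quad\text{on }(-\epsilon,0).\tag{5.3}$$

For $0\leqslant\theta<\theta_T$, the factorisations
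$$S_\theta=\theta\mathcal K_\theta\cos(\theta\mathcal L),\qquad D_\theta=(I-\theta\mathcal P\mathcal K_\theta)\cos(\theta\mathcal L)$$
show that $D_\theta$ is invertible with positive determinant. Thus (4.1) defines a real analytic function on $(-\epsilon,\theta_T)$, which equals the right-hand side of (5.2) for $\theta\geqslant0$.

We extend (5.3) by Landau's positivity argument [15]. Let
$$b:=\sup\{\theta:\Xi(\theta)<+\infty\}\geqslant0 .$$
As a Laplace transform, $\Xi$ is analytic on $(-\infty,b)$, so it equals $e^f$ on $(-\epsilon,\min(b,\theta_T))$. Suppose $b<\theta_T$. Then $e^f$ is analytic at $b$, so its Taylor series at a nearby point $s<b$ converges at some $t>b$. By Tonelli's theorem, the sum of this series is
$$\sum_{r\geqslant0}\frac{(t-s)^r}{r!}\,\mathbf E\big((Q/2)^re^{sQ/2}\big)=\Xi(t),$$
which contradicts the definition of $b$. Hence $b\geqslant\theta_T$, and (5.2) follows.

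Finally, suppose $\theta_T<+\infty$. The eigenvalues of $\theta\mathcal P\mathcal K_\theta$ are nonnegative, and so is the last term of (5.2). Therefore, as $\theta\uparrow\theta_T$,
$$2\ln\Xi(\theta)\geqslant-\operatorname{Tr}\ln\cos(\theta_T\mathcal L)-\ln(1-\kappa(\theta))\to+\infty .$$
Since $\Xi$ is nondecreasing, it is infinite for all $\theta\geqslant\theta_T$. ∎

The first assertion is Theorem 7.1 of Ref. 1 without the hypothesis $\ker\mathcal L=\{0\}$. In particular, it includes classical Gaussian processes, for which $\mathcal L=0$.

## 6. QEF Growth Rate for Stationary Processes

Now suppose the assumptions of Section 2 hold for every $T$, the mean is zero, and the kernels have the form $P(s-t)$, $\Lambda(s-t)$ with $P$, $\Lambda$ continuous and integrable on $\mathbb R$. Being covariances, they are also bounded. Dependence on the horizon is shown by a subscript $T$. Define
$$\Phi(\lambda):=\int_{\mathbb R}e^{-i\lambda t}P(t)\,dt,\qquad\Psi(\lambda):=\int_{\mathbb R}e^{-i\lambda t}\Lambda(t)\,dt,\qquad\theta_\infty:=\liminf_{T\to\infty}\theta_T .$$
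Theorem 8.1 of Ref. 1 states that
$$\lim_{T\to\infty}\frac1T\ln\Xi_T(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\det\big(\cos(\theta\Psi)-\theta\Phi\operatorname{sinc}(\theta\Psi)\big)\,d\lambda,\tag{6.1}$$
provided $\ker\mathcal L_T=\{0\}$ for large $T$ and
$$\theta\sup_{\lambda\in\mathbb R}\mathbf r\big(\Phi(\lambda)\operatorname{tanc}(\theta\Psi(\lambda))\big)<1 .\tag{6.2}$$
Its proof needs (5.1) for large $T$, which does not follow from (6.2), as Example 6.2 will show. The next theorem determines when (6.1) holds, except at the single value $\theta=\theta_\infty$.

**Theorem 6.1.** *For a stationary zero-mean Gaussian quantum process with continuous integrable kernels, $\theta_\infty\geqslant1/\sup_\lambda\|\Phi(\lambda)\|$. If $0<\theta<\theta_\infty$, then (6.1) and (6.2) hold. If $\theta>\theta_\infty$, then $\Xi_T(\theta)=+\infty$ for arbitrarily large $T$.*

**Proof.** The lower bound follows from $\|\mathcal P_T\|\leqslant\sup_\lambda\|\Phi(\lambda)\|$ and $\mathcal K_{\theta,T}\preccurlyeq I$. The last assertion follows from Theorem 5.1.

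For the rest, we use a standard Szegő-type limit (see also Appendix C of Ref. 2). Let $\mathcal F_j$ be the operators on $[0,T]$ with kernels $k_j\in\{P,\Lambda\}$, where $j=1,\dots,q$ and $q\geqslant2$. Passing to successive time differences gives
$$\frac1T\operatorname{Tr}(\mathcal F_1\cdots\mathcal F_q)=\int_{\mathbb R^{q-1}}\operatorname{Tr}\Big(k_1(\tau_1)\cdots k_{q-1}(\tau_{q-1})\,k_q\big(-\textstyle\sum_j\tau_j\big)\Big)\Big(1-\dfrac{d(\tau)}T\Big)_+d\tau,$$
where $d(\tau)$ is the diameter of the set of partial sums $0,\tau_1,\tau_1+\tau_2,\dots$. By dominated convergence and Fourier inversion,
$$\frac1T\operatorname{Tr}(\mathcal F_1\cdots\mathcal F_q)\to\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}(\hat k_1\cdots\hat k_q)\,d\lambda .\tag{6.3}$$
For the single factor $\mathcal P_T$, both sides equal $\operatorname{Tr}P(0)$.

Choose $a$ to bound $\|\mathcal P_T\|$, $\|\mathcal L_T\|$ and $\|\Psi(\lambda)\|$ for all $T$ and $\lambda$. The trace norms of $\mathcal P_T$ and $\mathcal L_T^2$ are $O(T)$, and $\Phi$, $\Psi^2$ are integrable. Uniform polynomial approximation on $[-a,a]$ therefore extends (6.3) to products which contain a factor $\mathcal P_T$ or $\mathcal L_T^2$, the other factors being $\mathcal P_T$ or continuous functions of $i\mathcal L_T$. This covers $(\theta\mathcal P_T\mathcal K_{\theta,T})^r$. It also covers $\ln\cos(\theta\mathcal L_T)$, since $x^{-2}\ln\cosh(\theta x)$ is continuous.

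Take $\theta<\theta'<\theta_\infty$ and put
$$c:=\max_{0\leqslant x\leqslant a}\frac{\tanh(\theta x)}{\tanh(\theta'x)}<1 .$$
Then $\kappa_T(\theta)\leqslant c\,\kappa_T(\theta')<c$ for all large $T$, so that
$$0\leqslant\frac1T\operatorname{Tr}(\theta\mathcal P_T\mathcal K_{\theta,T})^r\leqslant\theta c^{r-1}\operatorname{Tr}P(0),\qquad r\geqslant1 .\tag{6.4}$$
The limits $\frac1{2\pi}\int\operatorname{Tr}(\theta\Phi\operatorname{tanc}(\theta\Psi))^rd\lambda$ obey the same bound. The eigenvalues of $\theta\Phi\operatorname{tanc}(\theta\Psi)$ are nonnegative and continuous in $\lambda$, so letting $r\to\infty$ shows that none exceeds $c$. This proves (6.2).

Finally, expand $\ln(I-\theta\mathcal P_T\mathcal K_{\theta,T})$ in (5.2) into its power series. The bound (6.4) justifies the termwise limit, and the identity $\operatorname{tanc}z\cos z=\operatorname{sinc}z$ gives (6.1). ∎

**Example 6.2.** *There is a process which satisfies the hypotheses of Theorem 8.1 of Ref. 1 for every $\theta>0$, but has $\Xi_T(\theta)=+\infty$ for all sufficiently large $\theta$ and $T$.*

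Let $n=1$. On the Fock space over $L^2(\mathbb R_+)$ in the vacuum state, let $X(t)$ be the sum of the annihilation and creation operators of the function $\lambda\mapsto\sqrt\lambda\,e^{-\lambda/2-i\lambda t}$. This process meets the assumptions of Section 2, the form of $Q$ being finite on finite-particle vectors. Its covariance is
$$P(\tau)+i\Lambda(\tau)=\int_0^\infty\lambda e^{-\lambda+i\lambda\tau}d\lambda=(1-i\tau)^{-2},$$
so that $\Phi(\lambda)=\pi|\lambda|e^{-|\lambda|}$ and $i\Psi(\lambda)=\pi\lambda e^{-|\lambda|}$. The left-hand side of (6.2) equals $\tanh(\pi\theta/e)$, which is less than $1$ for every $\theta$.

If $\mathcal L_Tv=0$, then the real analytic function $\Lambda*v$ vanishes on $[0,T]$ and hence on $\mathbb R$. Thus $\Psi\hat v=0$ and $v=0$, so $\ker\mathcal L_T=\{0\}$.

Let $\mathcal P_\infty$, $\mathcal L_\infty$ be the operators on $L^2(\mathbb R_+)$ with the same kernels. The quadratic form of $i\mathcal L_\infty$ vanishes on real functions, so the spectral subspace of this operator for $(-\infty,0]$ contains a unit vector $h$. Then $|\mathcal L_\infty|h=-i\mathcal L_\infty h$, and
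$$\delta:=\langle h,(\mathcal P_\infty-|\mathcal L_\infty|)h\rangle=\langle h,(\mathcal P_\infty+i\mathcal L_\infty)h\rangle=\int_0^\infty\lambda e^{-\lambda}|\hat h(\lambda)|^2d\lambda>0 .$$
The inequality is strict because the Fourier transform of a nonzero function in $L^2(\mathbb R_+)$ cannot vanish on a set of positive measure [16].

On the other hand, (5.1) implies
$$\mathcal P_T\preccurlyeq(\theta\mathcal K_{\theta,T})^{-1}=|\mathcal L_T|\coth(\theta|\mathcal L_T|)\preccurlyeq|\mathcal L_T|+\theta^{-1}I .$$
Extended by zero, $\mathcal P_T$ and $\mathcal L_T$ are uniformly bounded and converge strongly to $\mathcal P_\infty$ and $\mathcal L_\infty$. Hence $\langle h,(\mathcal P_T-|\mathcal L_T|)h\rangle\to\delta$. For all large $T$ this quantity exceeds $\delta/2$, so (5.1) fails for every $\theta\geqslant2/\delta$. By Theorem 5.1, $\Xi_T(\theta)=+\infty$. ∎

The obstruction comes from the ends of the time interval, which the spectral density does not detect. Outlying eigenvalues of products of Toeplitz matrices play a similar role in classical large deviations [17].

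## 7. Conclusion

We have derived the determinant formula for the QEF from one moment identity and one Riccati equation, followed by a monotone limit and analytic continuation. The formula holds whether or not the commutator kernel has zero eigenvalues, and its spectral radius condition is exact. For stationary zero-mean processes with integrable covariance, the frequency-domain growth rate is valid below $\theta_\infty$ and fails above it. We have not treated the value $\theta_\infty$ itself. Since Example 6.2 has a nonrational spectral density, it also leaves open whether (6.2) suffices for open quantum harmonic oscillators.

## References

1. I. G. Vladimirov, I. R. Petersen and M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279 (2021). Statements and numbering refer to the arXiv text.
2. I. G. Vladimirov, I. R. Petersen and M. R. James, Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems, arXiv:1707.09302.
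3. I. G. Vladimirov, I. R. Petersen and M. R. James, Risk-sensitive performance criteria and robustness of quantum systems with a relative entropy description of state uncertainty, arXiv:1802.00250.
4. I. G. Vladimirov, I. R. Petersen and M. R. James, Parametric randomization, complex symplectic factorizations, and quadratic-exponential functionals for Gaussian quantum states, arXiv:1809.06842.
5. I. G. Vladimirov, I. R. Petersen and M. R. James, Frequency-domain computation of quadratic-exponential cost functionals for linear quantum stochastic systems, arXiv:1911.03031.
6. I. G. Vladimirov and I. R. Petersen, State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems, arXiv:2201.10492.
7. I. G. Vladimirov and I. R. Petersen, Quadratic-exponential coherent feedback control of linear quantum stochastic systems, arXiv:2308.03918.
8. R. Senese, J. H. Robertson and F. H. L. Essler, Out-of-equilibrium full counting statistics in Gaussian theories of quantum magnets, arXiv:2312.11333.
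9. Y. Cardin and N. Quesada, Photon-number moments and cumulants of Gaussian states, arXiv:2212.06067.
10. M. Hillery, R. F. O'Connell, M. O. Scully and E. P. Wigner, Distribution functions in physics: fundamentals, *Phys. Rep.* **106** (1984) 121–167.
11. M. Combescure and D. Robert, Quadratic quantum Hamiltonians revisited, arXiv:math-ph/0509027.
12. T. Shi, E. Demler and J. I. Cirac, Variational study of fermionic and bosonic systems with non-Gaussian states: theory and applications, *Ann. Phys.* **390** (2018) 245–302.
13. B. Simon, *Trace Ideals and Their Applications*, 2nd edn. (American Mathematical Society, 2005).
14. B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, *J. Funct. Anal.* **28** (1978) 377–385.
15. D. V. Widder, *The Laplace Transform* (Princeton University Press, 1941), Chapter II.
16. K. Hoffman, *Banach Spaces of Analytic Functions* (Prentice-Hall, 1962).
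17. B. Bercu, J.-F. Bony and V. Bruneau, Large deviations for Gaussian stationary processes and semi-classical analysis, in *Séminaire de Probabilités XLIV* (Springer, 2012).
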